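# Learning Context-Free Grammars from Queries Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Can context-free grammars be learned, as deterministic automata can, by asking which words belong to the language and by proposing grammars until one is correct? This question goes back to Angluin (1987). A negative answer has been known under cryptographic assumptions since the work of Angluin and Kharitonov (1995), but their result concerns computation and gives no lower bound on the number of queries.

We settle the question unconditionally. Learning grammars of size $s$ takes $s^{(1\pm o(1))s}$ membership and equivalence queries, which is the cost of trying every grammar in turn. The learner may be randomized and computationally unbounded, and it may propose context-free grammars of any size. The teacher does not need long counterexamples: for every fixed $\gamma>0$, it can force $s^{(1-\gamma)s}$ queries while answering each proposal $H$ with a word of length polynomial in $s$ and $\log|H|$.

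The proof constructs many small grammars that are almost unanimous on every word, although the language they agree on is not context-free. It uses a family of graphs that have only tiny independent sets, yet admit colorings with few colors under which any given edge is almost never monochromatic.

## 1. Introduction

A *minimally adequate teacher* for a language answers two kinds of questions. It says whether a given word is in the language. It also says whether a proposed description of the language is correct, and supplies a counterexample if it is not. Angluin (1987) showed that deterministic finite automata can be learned from such a teacher in polynomial time.

For context-free grammars, the known algorithms need something more. Some require a teacher who reveals information about nonterminals or parse trees (Angluin, 1987; Sakakibara, 1990). Others apply only to subclasses (Ishizaka, 1990; Clark, 2010). Even with running time set aside, a basic question has remained:

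> How many queries to a minimally adequate teacher does it take to learn a context-free grammar?

**Context-free hypotheses.** There are at most $s^{(1+o(1))s}$ grammars of size $s$, up to renaming. A learner that could propose arbitrary languages would therefore need only $O(s\log s)$ queries, by proposing the majority vote of the remaining candidates (Littlestone, 1988). But a majority vote of context-free languages need not be context-free.

Here is a simple example, based on a random linear test in the manner of Freivalds (1979). For $0\le r\le N$, the language
$$\{\mathtt a^i\mathtt b^j\mathtt c^k: k=ri+(N-r)j\}$$
has a grammar of size $O(\log N)$. Any two of these languages intersect in $\{\mathtt a^i\mathtt b^i\mathtt c^{Ni}:i\ge0\}$, which is not context-free. A teacher who answers according to this intersection can refute every proposal, and loses at most one candidate per query.

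This example does not rule out efficient learning. Its counterexamples can be exponentially long, and in Angluin's model the learner is allowed time polynomial in their length. The main difficulty is to obtain the same effect with short words.

### 1.1 Our Contribution

We describe the results informally here. Section 2 has the definitions and exact statements.

#### Main Result I: Exhaustive Search Is Optimal

**Two earlier negative results.** Angluin (1990) proved that context-free grammars cannot be learned in polynomial time from equivalence queries alone. Her method of approximate fingerprints does not cover membership queries.

Angluin and Kharitonov (1995) did cover membership queries, assuming for instance that RSA is hard to invert. Their theorem applies to any efficiently evaluable hypotheses, but says nothing about a learner with unlimited computation. Recent hardness results for regular expressions are also conditional (Attias et al., 2025). To our knowledge, no superpolynomial query lower bound was known for context-free grammars when both kinds of queries are allowed.

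> **Main Result I (Theorem 1 and Corollary 2).** Learning context-free grammars of size $s$ takes $s^{(1\pm o(1))s}$ membership and equivalence queries, even when the proposed grammars may be arbitrarily large. For every $\gamma>0$, no learner runs in time $s^{(1-\gamma)s}$ times a polynomial in the length of the longest counterexample.

Neither the rate nor the freedom in the size of proposals can be obtained from regular targets. A right-linear grammar of size $s$ has a deterministic automaton with $2^{O(s)}$ states, to which Angluin's algorithm applies. Moreover, regular languages are closed under majority votes.

#### Main Result II: Small Grammars That Almost Agree

The lower bound follows from a statement that does not mention learning.

> **Main Result II (Theorem 3).** There is a family of grammars of size $s$ in which each word is generated either by all members or by at most an $s^{-(1-\gamma)s}$ fraction of them. Every context-free grammar $H$ disagrees with the intersection of the family on a word of length polynomial in $s$ and $\log|H|$.

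Near-unanimity on *every* word is what makes membership queries useless. The members of the family share a constant-size interpreter and differ only in a stored seed of about $s\log s$ bits. Everything else they need is carried by the input word.

#### Main Result III: Graphs That Are Easy to Color One Edge at a Time

The short counterexamples encode edges of the following graphs.

> **Main Result III (Theorem 4).** There are explicit graphs whose independent sets have density at most $\exp(-D^{\Omega(1)})$, together with $2^n$ colorings by $\mathrm{poly}(D)$ colors, such that each edge is monochromatic under at most $2^{\gamma n}$ of the colorings. Non-adjacency of distinct vertices has witnesses of $O(\log D)$ bits, which the two endpoints check separately.

Graphs of nearly antipodal vectors are a familiar source of large chromatic number, and random caps are a familiar way to color them (Karger et al., 1998; Feige et al., 2004). We thin such a graph with a Reed–Solomon code, so that non-adjacency has short witnesses. We then show that its independent sets remain small, using the rank method of Croot, Lev and Pach (2017). The bound $2^{\gamma n}$, which gives the exact exponent in Main Result I, uses the point–line condenser of Zuckerman (2007).

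## 2. Formal Definitions and Main Results

### 2.1 Definitions and Notation

Logarithms are to base 2, and $y^R$ is the reversal of the word $y$. A *grammar* is a context-free grammar with at least one rule. It generates the language $L(G)$, and its *size* is
$$|G|=\sum_{X\to\alpha}(1+|\alpha|).$$
All our theorems about grammars are for the terminal alphabet $\{0,1\}$.

**Learning from queries.** A teacher holds a target grammar $G$ with $|G|\le s$, and the learner knows $s$.

- A *membership query* is a word $w$. The answer says whether $w\in L(G)$.
- An *equivalence query* is a grammar $H$ of any size. The query *succeeds* if $L(H)=L(G)$. Otherwise the teacher returns a word of its choice on which the two languages differ.

A learner *learns* if, for every target and teacher, it makes a successful query with probability at least $2/3$. As in Angluin (1990), it *runs in time* $T(s,\ell)$ if at every moment it has used at most $T(s,\ell)$ steps, where $\ell$ is the length of the longest counterexample received so far.

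**Cores.** The *core* of a finite indexed family of languages, or of grammars, is the set of words that belong to all of its languages.

### 2.2 Summary of Main Results

**Theorem 1.** *Grammars of size at most $s$ can be learned with $(2s+5)^s$ equivalence queries.*

*Conversely, for every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for all large $s$. For every randomized learner there are a target of size at most $s$ and a teacher such that, with probability at least $1/2$, during the first $\lfloor s^{(1-\gamma)s}\rfloor$ queries every equivalence query $H$ is answered by a counterexample of length at most $(s+\log|H|)^C$.*

**Corollary 2.** *Context-free grammars can be learned in time $s^{(1+o(1))s}$. They cannot be learned in time $s^{(1-\gamma)s}p(\ell)$ for any $\gamma\in(0,1)$ and any polynomial $p$. In particular, they cannot be learned in polynomial time.*

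**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all large $s$, there is a finite family of grammars of size at most $s$ whose core $L$ has the following properties.*

1. *Every word outside $L$ is generated by at most an $s^{-(1-\gamma)s}$ fraction of the family.*
2. *For every grammar $H$, the languages $L(H)$ and $L$ differ on a word of length at most $(s+\log|H|)^C$.*

For the last statement, call a pair $(n,D)$ *$\beta$-admissible* if $D=2^b$, where $5\mid b$ and $20\log(2n)\le b\le\beta n$.

**Theorem 4.** *For every $\gamma\in(0,1/2)$ there are constants $\beta>0$ and $n_*$, and a polynomial-time decidable set of binary parameter strings, with the following properties. Each parameter string $\eta$ has length $\Theta(D)$ and specifies a $\beta$-admissible pair $(n,D)$ with $n\ge n_*$. Every such pair is specified by some $\eta$.*

*Each $\eta$ determines a simple graph on $\{0,1\}^\Delta$, where $\Delta\le2D$, and a list of pairs of Boolean formulas*
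$$A_\omega(x,\rho),\ B_\omega(x,\rho)\qquad(\omega\in\Omega)$$
*in variables $x\in\{0,1\}^\Delta$ and $\rho\in\{0,1\}^n$. The number $\Delta$ and the whole list can be computed from $\eta$ in polynomial time. Say that the seed $\rho$ accepts $(x,x')$ if $A_\omega(x,\rho)=B_\omega(x',\rho)=1$ for some $\omega$. Then:*

1. *If $x$ and $x'$ are not adjacent, including when $x=x'$, every seed accepts $(x,x')$.*
2. *If $x$ and $x'$ are adjacent, at most $2^{\gamma n}$ seeds accept $(x,x')$.*
3. *Every independent set has density at most $2\exp(-D^{1/5}/4)$.*

**Remark.** Our teacher returns short counterexamples, but not necessarily shortest ones. Our targets are ambiguous, and we do not determine the complexity of learning unambiguous or deterministic grammars.

### 2.3 The Results in Terms of Certificates

Query complexity is closely tied to the size of *certificates* (Hegedüs, 1995; Hellerstein et al., 1996). In our setting, a certificate for a language is a set of words on which no grammar of size at most $s$ agrees with it.

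Every language that is not context-free has a certificate of at most $(2s+5)^s$ words, one for each grammar. Theorem 3 shows that this is essentially the best possible bound. Its core is not context-free, yet on any set of fewer than $s^{(1-\gamma)s}$ words it agrees with some grammar of size at most $s$.

## 3. From Near-Unanimity to Query Bounds

This section derives Theorem 1 and Corollary 2 from Theorem 3. We use the certificate adversary of Hegedüs (1995) and Hellerstein et al. (1996). We phrase it through a nearly unanimous vote of the targets and ask whether a hypothesis can realize that vote, as in Angluin (1990) and Hanneke, Livni and Moran (2021).

**Proof of Theorem 1.** For the upper bound, name the nonterminals $1,\dots,s+1$, with $1$ as the start symbol. Write the rules one after another, mark their left-hand sides, and pad the result to length $s$. This describes the grammar by $s$ symbols from an alphabet of size $2s+5$. The learner proposes all such grammars.

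For the lower bound, apply Theorem 3 with $\gamma/2$. Put
$$\varepsilon=s^{-(1-\gamma/2)s},\qquad Q=\lfloor s^{(1-\gamma)s}\rfloor .$$
For each grammar $H$, fix a word $w_H$ as in part 2 of that theorem. For a target $G$ in the family, let the teacher return $w_H$ whenever this is a valid counterexample to $H$, and give any correct answer otherwise.

Fix the learner's random choices. Consider the fictitious run in which membership queries are answered according to $L$ and every proposal $H$ receives $w_H$. Its first $Q$ queries involve at most $Q$ words. All but an $\varepsilon Q$ fraction of the targets agree with $L$ on these words, and $\varepsilon Q\le1/2$ for large $s$. For each such target, induction on the queries shows that the real run coincides with the fictitious one through query $Q$.

Averaging over the learner's random choices gives a target for which this happens with probability at least $1/2$. ∎

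**Proof of Corollary 2.** The enumeration above takes time $s^{(1+o(1))s}$ and never reads a counterexample.

Suppose that a learner runs in time $s^{(1-\gamma)s}p(\ell)$, where we may take $p$ nondecreasing. Apply Theorem 1 with $\gamma/2$, and consider the event it describes. If all counterexamples so far have length at most $s^{2C}$, then the next proposal has size at most $s^sp(s^{2C})$. For large $s$, its counterexample has length at most
$$\bigl(s+s\log s+\log p(s^{2C})\bigr)^C\le s^{2C}.$$
So throughout the queries covered by the theorem, the time allowance is at most $s^{(1-\gamma)s}p(s^{2C})$. This is smaller than $\lfloor s^{(1-\gamma/2)s}\rfloor$. The learner therefore fails with probability at least $1/2$. ∎

## 4. Graphs with Small Independent Sets and Reliable Colorings

This section proves Theorem 4. We define the graph, bound its independent sets, color it, and then reduce the number of bad seeds.

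### 4.1 The Graph

Let $D=2^b$ with $5\mid b$ and $b\ge20$, and put $a=D^{3/5}$. Let $\mathbb F$ be the field with $D$ elements. We identify it with $\mathbb F_2^b$ using the lexicographically first irreducible polynomial of degree $b$.

A vertex is a pair $x=(p,u)$, where $p\in\mathbb F[X]$ has degree less than $a$ and $u\in\mathbb F_2^{\mathbb F}$. The vertices form a vector space over $\mathbb F_2$ of dimension $\Delta=ab+D\le2D$.

Call $(p,u)$ and $(p',u')$ *compatible* if
$$u_i+u'_i=\mathbf 1[p(i)\ne p'(i)]\qquad\text{for every }i\in\mathbb F. \tag{1}$$
Two vertices are *adjacent* if they are compatible and distinct. In that case $p\ne p'$, so $u$ and $u'$ agree in fewer than $a$ coordinates.

**Lemma 5.** *Every independent set has density at most $2\exp(-D^{1/5}/4)$.*

**Proof.** Put $\chi(p)=(\mathbf 1[p(i)\ne0])_{i\in\mathbb F}$. Let $P:\mathbb F_2^\Delta\to\mathbb F_2$ be the indicator of the set of all pairs $(p,\chi(p))$. Then $x$ and $x'$ are compatible exactly when $P(x+x')=1$.

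We claim that $P$, as a multilinear polynomial, has degree at most $\Delta-a$. Its coefficient on the monomial $\prod_{j\in S}x_j$ is
$$\sum_xP(x)g_S(x)=\sum_p g_S(p,\chi(p)),\qquad\text{where }g_S(x)=\prod_{j\notin S}(1+x_j).$$
The $b$ bits of $p(i)$ are linear in the $ab$ bits of $p$. Hence each coordinate of $(p,\chi(p))$ has degree at most $b$ in the bits of $p$. If $|S|>\Delta-a$, then $g_S(p,\chi(p))$ has degree at most $(a-1)b<ab$. A polynomial of degree less than $ab$ sums to zero over $\mathbb F_2^{ab}$, which proves the claim.

It follows that every monomial of $P(x+x')$ has degree at most $(\Delta-a)/2$ in $x$ or in $x'$. Group the monomials by this low-degree factor. Each group is a matrix of rank at most one, so the matrix $(P(x+x'))_{x,x'}$ has rank at most
$$2\sum_{j\le(\Delta-a)/2}\binom\Delta j\le2\cdot2^\Delta\exp\!\left(-\frac{a^2}{2\Delta}\right),$$
by Hoeffding's inequality. An independent set indexes an identity submatrix, so its size is at most this rank. Finally, $a^2/(2\Delta)\ge D^{1/5}/4$. ∎

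### 4.2 Coloring with a Short Seed

Suppose that $n'\ge100b$ and $2n'\le D^{1/20}$. Put $k=\lfloor(n'-1)/b\rfloor$. From a string $\tau\in\{0,1\}^{n'}$, read a bit $\tau_0$ and vectors $\tau_1,\dots,\tau_k\in\mathbb F_2^b$. For $i\in\mathbb F$, define
$$\sigma_i(\tau)=(-1)^{\tau_0+\sum_{r=1}^k\langle\tau_r,\,i^{2r-1}\rangle}.$$

For uniform $\tau$, these signs are uniform and $2k$-wise independent (Alon et al., 1986). Indeed, suppose the vectors $(1,i,i^3,\dots,i^{2k-1})$ sum to zero over a nonempty set of at most $2k$ field elements. By squaring, all power sums of that set with exponents $0,\dots,2k$ vanish. This contradicts the invertibility of the Vandermonde matrix.

A *color* is a pair $(j,\epsilon)\in\mathbb F\times\{\pm1\}$. The vertex $(p,u)$ *has this color under $\tau$* if
$$\epsilon\sum_{i\in\mathbb F}\sigma_i(\tau)(-1)^{\langle j,i\rangle+u_i}\ge\sqrt D. \tag{2}$$
A vertex may have several colors.

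**Lemma 6.** *Every vertex has a color under every $\tau$. Two adjacent vertices share a color under at most $2^{2n'/3}$ strings $\tau$.*

**Proof.** By Parseval's identity, the square of the sum in (2) has average $D$ over $j$. This gives the first claim.

Let $(p,u)$ and $(p',u')$ be adjacent, and put $U=\{i:u_i=u_i'\}$, so that $|U|<a$. Suppose both have color $(j,\epsilon)$. When we add their inequalities (2), the terms outside $U$ cancel. Hence
$$\Bigl|\sum_{i\in U}\sigma_i(\tau)(-1)^{\langle j,i\rangle+u_i}\Bigr|\ge\sqrt D.$$
By $2k$-wise independence, the $2k$-th moment of this sum is at most $(2ka)^k$. Markov's inequality and a union bound over $j$ show that a shared color has probability at most
$$D\left(\frac{2ka}{D}\right)^k\le D^{1-0.35k}\le2^{1.35b-0.35n'}\le2^{-n'/3}.$$
The three steps use $2k\le D^{1/20}$, then $kb\ge n'-b$, then $b\le n'/100$. ∎

### 4.3 Reducing the Number of Bad Seeds

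We now iterate Zuckerman's condenser. Fix $\gamma\in(0,1/2)$, and let $h$ be the least integer with $\frac23(0.99)^h\le\gamma$. Starting from $n_0=n$, define
$$m_r=\lceil n_{r-1}/3\rceil,\qquad n_r=2m_r+2\qquad(1\le r\le h).$$
Choose primes $q_r$ with $2^{m_r}<q_r<2^{m_r+1}$.

A string of $n_{r-1}$ bits, padded with zeros, determines three $m_r$-bit integers $x,y,z$. Define two maps from $\{0,1\}^{n_{r-1}}$ to $\{0,1\}^{n_r}$ by sending the string to
$$(x,y)\qquad\text{and to}\qquad(z,\ xz+y\bmod q_r).$$
Choosing one of the two maps at each level and composing gives $t=2^h$ maps
$$E_1,\dots,E_t:\{0,1\}^n\to\{0,1\}^{n'},\qquad n'=n_h.$$
For large $n$ we have $(2/3)^hn\le n'\le n$.

**Lemma 7.** *For all large $n$, every choice of the primes, and every $\mathcal B\subseteq\{0,1\}^{n'}$ with $|\mathcal B|\le2^{2n'/3}$, at most $2^{\gamma n}$ strings $\rho$ satisfy $E_1(\rho),\dots,E_t(\rho)\in\mathcal B$.*

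**Proof.** Put $\mathcal B_h=\mathcal B$. Let $\mathcal B_{r-1}$ consist of the strings whose two images at level $r$ both lie in $\mathcal B_r$. The set to be bounded is $\mathcal B_0$. We prove by downward induction that
$$|\mathcal B_r|\le2^{\theta_rn_r},\qquad\text{where }\theta_r=\tfrac23(0.99)^{h-r}.$$

The case $r=h$ is the hypothesis. For the inductive step, regard $(x,y)$ as the line with slope $x$ and intercept $y$ in $\mathbb F_{q_r}^2$. The point $(z,xz+y)$ lies on this line, and the line and point together determine $(x,y,z)$.

Thus $\mathcal B_{r-1}$ injects into the incidences between at most $N$ lines and at most $N$ points, where $N=2^{\theta_rn_r}\le3q_r^{4/3}$. By Fact A.1 and $n_r\le\frac23n_{r-1}+4$,
$$|\mathcal B_{r-1}|=O(N^{22/15})=O\bigl(2^{(44/45)\theta_rn_{r-1}}\bigr).$$
Since $44/45<0.99$, this is at most $2^{\theta_{r-1}n_{r-1}}$ for large $n$. ∎

**Proof of Theorem 4.** Let $\beta=(2/3)^h/100$, and take $n_*$ large enough for the preceding statements. A parameter string lists a $\beta$-admissible pair $(n,D)$ with $n\ge n_*$ in unary, followed by primes $q_1,\dots,q_h$ as above. Such strings can be recognized in polynomial time, since primality can (Agrawal et al., 2004). Admissibility implies the assumptions of Sections 4.1 and 4.2.

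The set $\Omega$ has two kinds of elements.

- An *incompatibility witness* specifies $i\in\mathbb F$ and values for $(p(i),u_i)$ and $(p'(i),u_i')$ that violate (1). The formula $A_\omega$ checks that its vertex has the first pair of values, and $B_\omega$ checks that its vertex has the second.
- A *color witness* is a tuple $(c_1,\dots,c_t)$ of colors. Both formulas check that their vertex has color $c_r$ under $E_r(\rho)$ for every $r\le t$.

There are at most $4D^3+(2D)^t$ witnesses, and $t$ is a constant. Each check has a constant number of layers of arithmetic, parity, comparison and conjunction on $\mathrm{poly}(D)$ bits. By Fact A.2, the formulas can be constructed in polynomial time.

Non-adjacent vertices are either incompatible or equal. An incompatibility witness handles the first case, and Lemma 6 supplies a color witness in the second. This proves part 1.

An adjacent pair has no incompatibility witness. If $\rho$ accepts it, then every $E_r(\rho)$ is a string under which the two vertices share a color. Lemmas 6 and 7 give part 2. Part 3 is Lemma 5. ∎

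## 5. Constructing the Grammars

This section proves Theorem 3. Until Section 5.4, fix $\gamma\in(0,1/2)$ and the objects given by Theorem 4, and let $n$ be large. We work over a fixed finite alphabet that contains all the symbols used below, including a separator $\diamond$.

Each seed $\rho\in\{0,1\}^n$ will define a language
$$L_\rho=L'_\rho\cup L''_\rho.$$
The first part defeats hypotheses up to a size doubly exponential in $\Omega(n)$. The second defeats all larger ones.

### 5.1 Supporting Lemmas

A *pattern* is a nonempty word over $\{0,1,*,\bot\}$. The seed $\rho$ *matches* a pattern if the pattern has length $n$ and its $i$-th letter is $\rho_i$ or $*$ for every $i$. Our grammars will access the seed only through one nonterminal $\mathsf R$, which generates the patterns matched by $\rho$.

**Lemma 8.** *For large $s$ there is an integer $n=(1-o(1))s\log s$, with $n\le s\log s$, such that for every $\rho\in\{0,1\}^n$ the nonterminal $\mathsf R$ can be defined by rules of total size at most $s-s/\log s+9$.*

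**Proof.** Put $\lambda=\lfloor\log(s/\log s)\rfloor$, $q=\lfloor s-7s/\log s\rfloor$ and $n=q\lambda$. Introduce a nonterminal $\mathsf N_v$ for each nonempty binary word $v$ of length at most $\lambda$, with rules
$$\mathsf N_0\to0\mid *,\qquad\mathsf N_1\to1\mid *,\qquad\mathsf N_{vc}\to\mathsf N_v\mathsf N_c\quad(c\in\{0,1\}).$$
These have total size at most $6s/\log s+8$. Split $\rho$ into blocks $v_1,\dots,v_q$ of length $\lambda$, and add the rule $\mathsf R\to\mathsf N_{v_1}\cdots\mathsf N_{v_q}$. ∎

The next lemma is a version of the interchange argument of Ogden, Ross and Winklmann (1985). See also Filmus (2011) for its use in lower bounds on grammar size.

A *blend* of two words consists of the first $e$ letters of one, followed by the other with its first $e$ letters removed. Here $e$ is at most the length of each word.

Consider words
$$w(x)=\diamond z_1(x)\diamond\cdots\diamond z_K(x)\diamond\qquad(x\in V),$$
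whose *segments* $z_j(x)$ contain no $\diamond$. A *splice* of $w(x)$ and $w(x')$ is a word $\diamond z_1\diamond\cdots\diamond z_K\diamond$ such that, for some $i$:

- $z_i=z_i(x')$;
- $z_j=z_j(x)$ whenever $|j-i|\ge2$;
- $z_j$ is a blend of $z_j(x)$ and $z_j(x')$ whenever $|j-i|=1$.

**Lemma 9.** *Suppose that all the words $w(x)$ have length at most $\ell$ and are generated by a grammar in Chomsky normal form with $M$ nonterminals. Then $V$ can be partitioned into at most $MK\ell^2$ classes such that, for $x$ and $x'$ in the same class, the grammar generates a splice of $w(x)$ and $w(x')$ of length at most $2\ell$.*

**Proof.** Fix a parse tree for each $w(x)$. Starting at the root, move to a child whose yield contains at least two separators, for as long as this is possible. The final node has two children, each with at most one separator in its yield. So its own yield contains exactly two separators, and these enclose a segment $i$.

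Record the nonterminal at this node, the index $i$, and the offsets at which its yield starts in segment $i-1$ and ends in segment $i+1$. Use offset zero if that segment does not exist. There are at most $MK\ell^2$ possible records.

If $x$ and $x'$ have the same record, replace the chosen subtree for $x$ by the one for $x'$. The resulting parse tree yields the required splice. ∎

### 5.2 Words That Encode Pairs of Vertices

The words in this subsection contain formulas, which the grammar evaluates at its seed. Placing a computation inside an example is a standard device in reductions between learning problems (Pitt and Warmuth, 1990). To control the words that contain the wrong formulas, we use the fact that invalid Turing machine computations form a context-free language (Hartmanis, 1967).

**Formulas and items.** We write fully parenthesized formulas over $\wedge$ and $\vee$, with patterns as leaves. A leaf is true if $\rho$ matches it. Let $\mathsf F$ generate all such formulas. The true ones are generated by
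$$\mathsf T\to(\mathsf T\wedge\mathsf T)\mid(\mathsf T\vee\mathsf F)\mid(\mathsf F\vee\mathsf T)\mid\mathsf R.$$
An *item* is a formula followed by a semicolon. Let $\mathsf I$ generate all items, and let $\mathsf J$ generate the true ones.

**Data strings.** Take a parameter string $\eta$, with seed length $\tilde n$, and a vertex $x$ of its graph. We write $A_\omega(x,\cdot)$ and $B_\omega(x,\cdot)$ in the above syntax as follows. First push all negations to the leaves. Replace each literal in the seed variables by the pattern of length $\tilde n$ that has the required bit in that position and $*$ elsewhere. Replace each literal in the vertex variables by $*^{\tilde n}$ if it is true at $x$, and by $\bot^{\tilde n}$ otherwise.

Enumerate $\Omega^2$ in a fixed order, and let $m=|\Omega|^2$. For $i\in\{1,2,3,4\}$, define
$$\mathrm{dat}_i(\eta,x)=\eta:\varphi_1;\varphi_2;\cdots\varphi_m;:x.$$
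Here the formula belonging to $(\omega,\omega')\in\Omega^2$ is
$$A_\omega(x,\cdot),\quad A_{\omega'}(x,\cdot),\quad B_\omega(x,\cdot),\quad B_{\omega'}(x,\cdot)\qquad\text{for }i=1,2,3,4\text{ respectively}.$$
For fixed $i$ and $\eta$, the length of this string and the positions of its colons and semicolons do not depend on $x$.

For each $i$, the set of all strings $\mathrm{dat}_i(\eta,x)$ is decidable in polynomial time. Fix a deterministic one-tape machine that decides it in polynomial time, with start state named $\triangleright$. Let $Z_i$ be its set of accepting computation histories, written without the symbol $\diamond$.

By Fact A.3, the complement of $Z_i$ is context-free. The members of $Z_i$ are the histories $z_i(\eta,x)$. Each begins with $\triangleright\,\mathrm{dat}_i(\eta,x)$ and has length $\mathrm{poly}(D)$.

**The language.** A *four-segment word* is a word
$$\diamond z_1\diamond z_2\diamond z_3\diamond z_4\diamond$$
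in which every $z_i$ contains at least two colons and no $\diamond$. We use the following terms for such a word.

- The *head* of a segment is the part before its first colon. Its *count* is the number of semicolons between its first two colons.
- Segment $i$ is *valid* if $z_i\in Z_i$.
- The two *pairs* are $\{1,3\}$ and $\{2,4\}$. A pair is valid if both of its segments are valid.
- *Item $j$ is true* in a segment if the text between its first two colons belongs to $\mathsf I^{j-1}\mathsf J\,\mathsf I^*$.

Let $L'_\rho$ consist of the four-segment words that satisfy at least one of these conditions.

- **(a)** Two segments have different heads or different counts.
- **(b)** Both pairs are invalid.
- **(c)** One pair is invalid, and for some $j$, item $j$ is true in both segments of the other pair.
- **(d)** For some $j$, item $j$ is true in all four segments.

**Lemma 10.** *The language $L'_\rho$ is generated by the rules for $\mathsf R$ together with a fixed set of rules that depends on neither $n$ nor $\rho$.*

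**Proof.** Condition (a) defines a fixed context-free language. A pushdown automaton guesses two segments and compares their counts, the lengths of their heads, or the letters of their heads at a guessed position. Condition (b) also defines a fixed context-free language, since it asks for two particular segments to lie in the complements of the corresponding sets $Z_i$.

Let $\mathsf O$ generate a separator, followed by a head and a colon. Let $\mathsf C$ generate a colon followed by any word without $\diamond$.

In (c), the two segments with a true item, including their leading separators, both have the form $\mathsf O\,\mathsf I^u\mathsf J\,\mathsf I^*\mathsf C$ with the same $u$. A rule $\mathsf Y\to\mathsf I\,\mathsf Y\,\mathsf I$ enforces this equality. Each remaining segment lies wholly inside or wholly outside the matched blocks, and one of them is generated by the grammar for invalid segments.

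When (a) fails, all counts are equal. Condition (d) is then equivalent to membership, for some $u,v,w\ge0$, in
$$(\mathsf O\,\mathsf I^u\mathsf J\,\mathsf I^v\mathsf C)\;(\mathsf O\,\mathsf I^w\mathsf J\,\mathsf I^*\mathsf C)\;(\mathsf O\,\mathsf I^w\mathsf J\,\mathsf I^v\mathsf C)\;(\mathsf O\,\mathsf I^u\mathsf J\,\mathsf I^*\mathsf C)\;\diamond.$$
Indeed, equal counts in segments 1 and 3 force $u=w$. The blocks with exponents $u$, $v$ and $w$ form three nested pairs, so three recursive rules of the same kind enforce the equalities. Using this language in place of (d) does not change the union of (a)–(d). ∎

**Lemma 11.** *Every word belongs either to all the languages $L'_\rho$ or to at most $2^{\gamma n}$ of them. The second alternative holds for a four-segment word whenever (a) fails and some valid pair encodes adjacent vertices.*

**Proof.** It suffices to consider four-segment words for which (a) and (b) fail, since membership of all other words does not depend on $\rho$. Such a word has a valid pair, and its valid segments share one parameter string $\eta$. It can belong to $L'_\rho$ only if, for each valid pair, some item is true in both segments of that pair.

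If the seed length of $\eta$ differs from $n$, no pattern in the item list of a valid segment is matched. The word then belongs to none of the languages. Suppose now that the seed length is $n$.

If some valid pair encodes adjacent vertices, membership in $L'_\rho$ implies that $\rho$ accepts these vertices. By Theorem 4, this holds for at most $2^{\gamma n}$ seeds.

Otherwise, every seed accepts the vertices of every valid pair. If only one pair is valid, its witness gives (c). If both are valid, with witnesses $\omega$ and $\omega'$, then item $(\omega,\omega')$ gives (d). So the word belongs to every $L'_\rho$. ∎

**Proposition 12.** *There is a constant $c$ with the following property. Let $(n,D)$ be $\beta$-admissible, and let $H$ be a grammar in Chomsky normal form with $M$ nonterminals. If $L(H)$ agrees with $\bigcap_\rho L'_\rho$ on all four-segment words of length at most $2D^c$, then*
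$$8MD^{2c}\ge\exp(D^{1/5}/4).$$

**Proof.** Choose $\eta$ for $(n,D)$. For each vertex $x$, put
$$w(x)=\diamond z_1(\eta,x)\diamond z_2(\eta,x)\diamond z_3(\eta,x)\diamond z_4(\eta,x)\diamond.$$
Choose $c$ so that these words have length at most $D^c$. Every seed accepts $(x,x)$, so $w(x)$ satisfies (d) for every seed. Hence $H$ generates all the words $w(x)$, and Lemma 9 partitions the vertices into at most $4MD^{2c}$ classes.

Suppose that one class contains adjacent vertices $x$ and $x'$. Then $H$ generates a splice of $w(x)$ and $w(x')$ of length at most $2D^c$.

For each $j$, the data strings at the beginning of $z_j(\eta,x)$ and $z_j(\eta,x')$ have the same parameter string and the same punctuation positions. A blend of these segments therefore keeps their head and count. So the splice is a four-segment word for which (a) fails.

One segment of the splice is taken intact from $w(x')$. The other segment of its pair is at distance two, and is taken intact from $w(x)$. This pair is valid and encodes an edge. By Lemma 11 the splice lies outside $\bigcap_\rho L'_\rho$, contrary to the assumption on $H$.

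Thus every class is independent, and part 3 of Theorem 4 gives the inequality. ∎

### 5.3 Words for Arbitrarily Large Hypotheses

Once $\log|H|$ is exponential in $n$, a counterexample has room to list all the seeds. This allows a simpler construction.

A *tagged word* has the form
$$\diamond g_1y_1\diamond g_2y_2\diamond\cdots\diamond g_Ky_K\diamond,$$
with tags $g_i\in\{0,1,*\}^+$ and blocks $y_i\in\{\mathtt a,\mathtt b\}^*$. Read the indices modulo $K$. Call $e$ a *break* unless $y_e$ and $y_{e+1}$ are the same palindrome.

Let $L''_\rho$ consist of the tagged words that satisfy at least one of these conditions.

- **(e)** There is no $\tilde n$ for which $g_1,\dots,g_K$ is the lexicographic list of $\{0,1\}^{\tilde n}$.
- **(f)** There are five breaks in $\{1,\dots,K-1\}$, no two of them consecutive.
- **(g)** For some $r$, the seed $\rho$ matches $g_r$, and $y_{r-i}=y_i^R$ for all $i$.

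**Lemma 13.** *The language $L''_\rho$ is generated by the rules for $\mathsf R$ together with a fixed set of rules. Every word belongs either to all the languages $L''_\rho$ or to at most nine of them. The second alternative holds for a tagged word whenever (e) and (f) fail and there is a break.*

**Proof.** Condition (e) holds exactly when a tag contains $*$, or $g_1\notin0^+$, or $g_K\notin1^+$, or some $g_{i+1}$ with $i<K$ is not the successor of $g_i$ of the same length. In the last case, either $g_i\in1^+$, or the lengths differ, or some bit is wrong. A pushdown automaton can verify a wrong bit by storing its position on the stack and its correct value in the state. The correct value depends only on the corresponding bit of $g_i$ and on whether all later bits of $g_i$ are 1.

An index $e$ is a break exactly when $y_e\ne y_{e+1}$ or $y_e\ne y_{e+1}^R$. Each inequality can be verified by a pushdown automaton. The five tests in (f) use disjoint parts of the word, so (f) is context-free too.

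For (g), take the palindromes over $\{\mathtt a,\mathtt b,\#\}$, and replace each $\#$ by a separator followed by an arbitrary tag. Let $\mathsf P$ generate the resulting language. The symmetry in (g) says that $y_1\#\cdots\#y_{r-1}$ and $y_r\#\cdots\#y_K$ are both palindromes. So the words satisfying (g) are those of
$$\bigl(\{\text{empty word}\}\cup\diamond\{0,1,*\}^+\mathsf P\bigr)\;\diamond\,\mathsf R\,\mathsf P\,\diamond.$$
This proves the first claim.

Now take a tagged word for which (e) and (f) fail. If its tags do not have length $n$, it belongs to no $L''_\rho$. Otherwise, matching is a bijection between seeds and tags. If there is no break, all blocks are the same palindrome, and (g) holds for every seed.

Suppose there is a break $e$. Since (f) fails, there are at most eight breaks in $\{1,\dots,K-1\}$, and so at most nine in total. If the symmetry in (g) holds for $r$, then
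$$y_{r-e}=y_e^R\qquad\text{and}\qquad y_{r-e-1}=y_{e+1}^R,$$
so $r-e-1$ is also a break. This leaves at most nine values of $r$, and hence at most nine seeds. ∎

**Proposition 14.** *Let $\lambda\ge1$ be an integer and put $\ell=2^n(n+2\lambda+1)+1$. Let $H$ be a grammar in Chomsky normal form with $M$ nonterminals. If $L(H)$ agrees with $\bigcap_\rho L''_\rho$ on all tagged words of length at most $2\ell$, then $M2^n\ell^2\ge2^\lambda$.*

**Proof.** For $v\in\{\mathtt a,\mathtt b\}^\lambda$, let $w(v)$ be the tagged word whose tags list $\{0,1\}^n$ in order and whose blocks all equal $vv^R$. It has length $\ell$ and belongs to every $L''_\rho$.

If the inequality fails, Lemma 9 shows that $H$ generates a splice of $w(v)$ and $w(v')$ for some $v\ne v'$. The splice is a tagged word with the same tags. It differs from $w(v)$ in at most three consecutive blocks, so it has at most four breaks. It contains both $vv^R$ and $v'v'^R$ as blocks, so it has at least one break. By Lemma 13 it lies outside $\bigcap_\rho L''_\rho$, a contradiction. ∎

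### 5.4 Combining the Two Constructions

**Proof of Theorem 3.** Given $\gamma\in(0,1)$, carry out the construction above with $\gamma/2$, and take $n$ from Lemma 8. All constants below may depend on $\gamma$. Put $L_\rho=L'_\rho\cup L''_\rho$ and $L_\cap=\bigcap_\rho L_\rho$.

Fix an injective encoding $\kappa$ of our alphabet by binary words of equal length. The family will consist of one grammar for $\kappa(L_\rho)$ for each $\rho\in\{0,1\}^n$. Its core is $L=\kappa(L_\cap)$.

*Size.* Use Lemmas 10 and 13, and turn every letter into a nonterminal that generates its encoding. By Lemma 8, each grammar has size at most $s-s/\log s+O(1)$. This is at most $s$ for large $s$.

*Part 1.* Four-segment words contain colons and tagged words do not, so the two constructions involve disjoint sets of words. Words outside the image of $\kappa$ belong to no member of the family. By Lemmas 11 and 13, each word outside $L$ is therefore generated by a fraction of the family that is at most
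$$\max\{2^{\gamma n/2},9\}\cdot2^{-n}\le s^{-(1-\gamma)s}.$$
The inequality holds for large $s$ because $n=(1-o(1))s\log s$.

*Part 2.* Let $H$ be any grammar over $\{0,1\}$. By Fact A.4, the nonempty words of $\kappa^{-1}(L(H))$ have a grammar $H'$ in Chomsky normal form with $M=O(|H|)$ nonterminals. Put $\mu=n+\log M$. It suffices to find a nonempty word of length $\mu^{O(1)}$ on which $L(H')$ and $L_\cap$ differ, since $\mu\le(s+\log|H|)^2$ for large $s$.

Let $b$ be the least multiple of 5 for which $D=2^b\ge(2\mu)^{20}$. Then $D=O(\mu^{20})$ and $b\ge20\log(2n)$.

Suppose first that $b\le\beta n$. Then $(n,D)$ is $\beta$-admissible. Since $\mu\ge n$ is large,
$$8MD^{2c}\le2^\mu\mu^{O(1)}<\exp(4\mu^4)\le\exp(D^{1/5}/4).$$
Proposition 12 gives a disagreement of length at most $2D^c=\mu^{O(1)}$.

Suppose instead that $b>\beta n$. Then $2^n<D^{1/\beta}=\mu^{O(1)}$. Take $\lambda=\lceil2\mu\rceil$ in Proposition 14, so that $\ell=\mu^{O(1)}$ and
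$$M2^n\ell^2=2^\mu\ell^2<2^\lambda.$$
That proposition gives a disagreement of length at most $2\ell=\mu^{O(1)}$. ∎

## Appendix A. Published Results Used in the Proofs

**Fact A.1 (Stevens and de Zeeuw, 2017).** There are absolute constants $c_0,C_0>0$ such that, for every prime $q$ and every $N\le c_0q^{15/11}$, the number of incidences between at most $N$ points and at most $N$ lines in $\mathbb F_q^2$ is at most $C_0N^{22/15}$. Since $4/3<15/11$, this applies to $N\le3q^{4/3}$ when $q$ is large.

**Fact A.2 (Beame, Cook and Hoover, 1986, for division; the rest is classical).** Conjunction, parity, and the iterated addition, multiplication, comparison and division with remainder of binary integers have bounded fan-in circuits of logarithmic depth that can be constructed in polynomial time. Unfolding these circuits shows that any polynomial-size composition of these operations with a constant number of layers has formulas that can be constructed in polynomial time.

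**Fact A.3 (Hartmanis, 1967; Hopcroft and Ullman, 1979, Chapter 8).** Write an accepting computation of a one-tape Turing machine as its sequence of configurations, separated by a delimiter, with every second configuration reversed. The first configuration is the start state followed by the input. The complement of the set of all such histories is context-free.

**Fact A.4 (standard closure and normal-form constructions; Hopcroft and Ullman, 1979).** Fix an injective encoding $\kappa$ of a finite alphabet by binary words of equal length. For every grammar $H$ over $\{0,1\}$, the nonempty words of $\kappa^{-1}(L(H))$ have a grammar in Chomsky normal form with $O(|H|)$ nonterminals. To obtain the count, first split the rules of $H$ into rules of length at most two, and then take the product with the fixed finite-state decoder. Removing empty and unit rules adds no nonterminals.
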